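# The Optimal Number of Categories: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Mohlin (2011), a subject who lives for $T$ periods predicts an object's hidden attribute by the average of past observations in its category. Categories have comparable probabilities, and their number is less than a fixed multiple of $T$. Mohlin's main theorem says that the optimal number of categories is $o(T)$, yet tends to the number of possible values of the observed attribute. This paper gives a short, self-contained proof, uniform in the length of the learning phase, for a hidden attribute with finite variance. The key step applies Jensen's inequality to the weight of a single observation. The second assertion needs two conditions that are implicit in the original. On a finite space, the finest categorization must be feasible. On an interval, the conditional mean must not be almost surely finite-valued, which is automatic if it is continuous and nonconstant. Neither condition can be dropped.

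**Keywords:** Categorization; Prediction; Bias-Variance Trade-off.
**JEL codes:** C14, D83.

## 1 Introduction

An insurer who estimates a customer's losses from the record of a risk class must decide how many classes to keep. A broad class mixes unlike customers, while a narrow class has a short record. Mohlin (2011) turns this tension into a theory of how many categories a subject should use. His main result, formalized in his Proposition 2, is that experience calls for more categories, but that their number should become negligible relative to the number of observations.

The original argument first expresses the expected prediction error through inverse moments of binomial variables. It adds a lemma on merging categories and a lemma on those moments. It then compares three asymptotic regimes, in two of which the partition and the sample grow together.

The proof given here uses three observations about the error in excess of unavoidable noise.

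1. With $K$ categories, at most $K$ different predictions are available. By the pigeonhole principle, the excess stays away from zero if the distribution of the conditional mean has more than $K$ support points.
2. Each past observation passes some of its noise on to the prediction. With $k$ categories, these contributions add up to at least a constant times $k/T$.
3. A suitable *fixed* categorization makes the excess as small as desired once $T$ is large.

By the third observation the optimal excess vanishes, and the other two then give the theorem. The lower bound in the second observation uses only the expected number of objects in a category. Empty categories do not enter it, because a category that contains the observation being followed is not empty. No binomial probability is computed, and no joint limit in $k$ and $T$ is evaluated.

Section 2 sets out the model and Section 3 states the results. Section 4 examines the assumptions, Section 5 credits earlier work, and Section 6 concludes. Proofs are collected in Section 7, where 7.1 and 7.2 contain the entire proof of the theorem.

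## 2 Model

### 2.1 Subject and Objects

In periods $t=1,\dots,T$ the subject meets independent objects $(x_t,y_t)\in X\times\mathbb R$, drawn from a continuous density $f$ with $0<f\le1$. The set $X$ is finite or an interval $[a,b]$. The first $L$ periods, $1\le L<T$, are spent learning. In each later period she predicts $y_t$ from $x_t$ and the data base $v^{t-1}$ of all earlier objects.

Assume $\mathbb E[y^2]<\infty$, since otherwise every categorization has infinite expected error. Write

$$\mu(x)=\mathbb E[y\mid x],\qquad e_t=y_t-\mu(x_t),\qquad \sigma^2=\mathbb E[e_t^2].$$

Because $y$ has a conditional density, $\sigma^2>0$. As in Mohlin (2011), $\mu$ is one-to-one if $X$ is finite, and nonconstant if $X=[a,b]$. Some statements also use the following condition.

**(R)** If $X=[a,b]$, then no finite set contains $\mu(x)$ with probability one.

Condition (R) holds whenever $\mu$ is continuous. Section 4 shows that it follows from regularity already used in the original proof.

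### 2.2 Categories

A categorization $C$ partitions $X$ into sets $X_1,\dots,X_k$, which are finite unions of intervals if $X=[a,b]$. Let $p_i=\Pr(x\in X_i)$. For given constants $\rho\in(0,1)$ and $\kappa>0$, the feasible set $\Psi$ consists of the categorizations with $k<\kappa T$ and $p_i>\rho p_j$ for all $i,j$. Summing the last inequality over $j$, or over $i$, gives

$$\frac{\rho}{k}<p_i<\frac1{\rho k}.\tag{1}$$

If $X$ is finite, $\rho$ is taken small enough to admit the partition into singletons. Otherwise no feasible categorization has $|X|$ categories, so the optimal number cannot tend to $|X|$. The theorem's other assertions are immediate for finite $X$ in any case.

### 2.3 Prediction

Let $m_{it}$ count the dates $s<t$ with $x_s\in X_i$. The prediction $\hat y_{it}$ is the average of $y_s$ over these dates. If there are none, it is the average over all $s<t$. Put $g_t(x)=\hat y_{it}$ for $x\in X_i$. Then

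$$g_t(x_t)=\sum_{s<t}w_sy_s,$$

where the weights depend only on $x_1,\dots,x_t$, and $w_s=1/m_{it}$ whenever $x_s$ and $x_t$ both lie in $X_i$.

### 2.4 Prediction Error and Optimality

Subtracting the constant $\sigma^2$ from Mohlin's expected prediction errors does not change their minimizers. Accordingly, define the *excess errors*

$$R(C,v^{t-1})=\mathbb E\big[(y_t-g_t(x_t))^2\mid v^{t-1}\big]-\sigma^2,$$

$$R(C,t)=\mathbb E\big[R(C,v^{t-1})\big],\qquad R(C,T,L)=\frac1{T-L}\sum_{t=L+1}^{T}R(C,t).$$

Fix tolerances $\varepsilon_T\ge0$ with $\varepsilon_T\to0$. Let $\Psi^*$ be the set of feasible $C$ for which $R(C,T,L)$ is within $\varepsilon_T$ of its infimum over $\Psi$. When $\Psi^*$ is nonempty, let $k^*_{\min}$ and $k^*_{\max}$ be the least and greatest numbers of categories among its members.

The choice $\varepsilon_T=0$ gives Mohlin's *ex ante optimal* categorizations. With positive tolerances, $\Psi^*$ is nonempty for all $T>1/\kappa$, whether or not the infimum is attained.

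A categorization is *ex post optimal* if it minimizes $R(C,v^{t-1})$ among the feasible categorizations with no empty category.

## 3 Results

### 3.1 Preliminary Results

The first lemma separates the cost of pooling unlike objects from the cost of noise in the data.

**Lemma 1.** *For every categorization $C$ and every $t\ge2$,*

$$R(C,v^{t-1})=\mathbb E\big[(g_t(x_t)-\mu(x_t))^2\mid v^{t-1}\big],\tag{2}$$

$$R(C,t)=\mathbb E\Big[\Big(\sum_{s<t}w_s\mu(x_s)-\mu(x_t)\Big)^2\Big]+\sum_{s<t}\mathbb E[w_s^2e_s^2].\tag{3}$$

The next three lemmas are the observations made in the introduction.

**Lemma 2 (too few categories).** *Assume (R). For every positive integer $K<|X|$ there is $c_K>0$ such that $R(C,v^{t-1})\ge c_K$ for every data base and every $C$ with at most $K$ categories.*

**Lemma 3 (too many categories).** *If $C\in\Psi$ has $k$ categories and $n=t-1$, then*

$$R(C,t)\ge\rho\sigma^2\frac{nk}{(n+k)^2}\qquad\text{and}\qquad R(C,T,L)\ge\frac{\rho\sigma^2}{2(1+\kappa)^2}\cdot\frac kT.\tag{4}$$

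**Lemma 4 (a benchmark).** *For every $\eta>0$ there is a fixed categorization $C$ that, for all sufficiently large $T$, is feasible and satisfies $R(C,T,L)<\eta$ for every $L<T$.*

### 3.2 Ex Ante Optimal Categorizations

**Proposition 1.** ***(a)*** *As $T\to\infty$, $k^*_{\max}/T\to0$. Under (R), also $k^*_{\min}\to|X|$, where $|X|=\infty$ for an interval. Both limits are uniform in $L$.*

***(b)*** *For every $\lambda>1$ there is $L'$ such that $k^*_{\max}<L$ whenever $L'<L<T\le\lambda L$.*

With $\varepsilon_T=0$, this gives Mohlin's Proposition 2. His part (b) asks for $L'<T'$ such that $k^*_{\max}<L$ whenever $L'<L<T<T'$, and one may take $T'=\lambda L'$. His Corollary 1, which compares subjects with different amounts of experience, is immediate from the second limit in (a).

### 3.3 Ex Post Optimal Categorizations

Lemma 2 holds for each data base separately, so it also applies to categories chosen after the data are seen.

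**Proposition 2.** *Assume (R), and let $K<|X|$ be a positive integer. With probability tending to one as $t\to\infty$, no categorization with at most $K$ categories is ex post optimal.*

### 3.4 Extensions

Mohlin imposes $k<\kappa T$ only to secure existence. The bound shortens the proof here, but the conclusion does not depend on it.

**Proposition 3.** *Under (R), Proposition 1 remains true if the requirement $k<\kappa T$ is removed from the definition of $\Psi$.*

## 4 Discussion

### 4.1 The Regularity Condition

Step (iii) of the original proof treats $\operatorname{Var}(y\mid x)$ as continuous on $[a,b]$. Every density with that property satisfies (R), and boundedness is already enough.

**Remark 1.** *If $X=[a,b]$ and $\operatorname{Var}(y\mid x)$ is defined and bounded on $X$, then $\mu$ is continuous, so (R) holds.*

Continuity of $f$ alone does not suffice for the theorem.

**Example 1.** Let $x$ be uniform on $[-1,1]$, and let $\varphi$ be the standard normal density. Let $y$ have conditional density $\varphi(y)$ for $x\le0$, and

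$$(1-\sqrt x)\,\varphi(y)+\sqrt x\,\varphi\big(y-1/\sqrt x\big)\qquad\text{for }x>0.$$

Then $f$ is continuous, $0<f\le1$, and $\mathbb E[y^2]=2$. However, $\mu(x)=\mathbf 1\{x>0\}$. For fixed $L$, the number of categories in an exactly optimal categorization stays bounded as $T\to\infty$ (see Section 7.4).

Thus the assertion $k^*_{\min}\to\infty$ is false under a literal reading of the original assumptions, and a condition such as (R) has to be stated.

### 4.2 Two Steps of the Original Proof

Mohlin's Lemma 5 asserts that $\sum_{r\ge1}\Pr(m_{it}=r)/r>\gamma\rho/(1-1/t)$ whenever $k/t\ge\gamma$. This fails when $\gamma\rho\ge1$, since the left side is at most one. The difficulty is that Jensen's inequality is applied to probabilities that omit the event $m_{it}=0$. Lemma 3 avoids it by conditioning on a member of the category.

The original benchmark uses intervals of equal length, which need not satisfy $p_i>\rho p_j$. Lemma 4 uses intervals of equal probability.

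## 5 Related Literature

The model and the theorem are due to Mohlin (2011), as is the plan of comparing an optimum with a benchmark whose error approaches $\sigma^2$. Numbering and comments refer to that version. I have not examined the proofs in the journal version, Mohlin (2014). Fryer and Jackson (2008) study categorization with an exogenous number of categories.

In statistics the prediction rule is called a partitioning estimate, or regressogram. Treating it as a weighted average, in which individual weights should become small, follows Stone (1977). Lemma 1 is the standard decomposition for such averages. Lemma 4 is an easy fixed-partition form of their consistency; see Györfi et al. (2002, Chapter 4). Lemma 2 is the elementary fact that quantization error is positive when there are fewer code points than support points; see Graf and Luschgy (2000) for that theory.

Several results are close to Lemma 3. Arlot (2008, Proposition 1) gives the expected risk of a regressogram with remainder terms that are small when $np_i$ is large. Saumard (2013) obtains sharp two-sided bounds when the number of cells is at most of order $n/(\log n)^2$. That range excludes the case that must be ruled out here, namely $k$ proportional to $n$. Hang et al. (2021, Proposition 39) bound the sampling error of a histogram from below using binomial cell counts, Jensen's inequality and an exponential estimate. Lemma 3 also uses Jensen's inequality, but first views the category from one of its members. This is the familiar device of size biasing, and it makes an exponential estimate unnecessary.

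None of these results is assumed in the proofs below.

## 6 Conclusion

Under the stated assumptions, Mohlin's theorem follows from a pigeonhole argument, one application of Jensen's inequality, and the convergence of sample means in a fixed partition. The same argument covers approximately optimal categorizations and every division of the subject's life into learning and prediction.

## 7 Appendix

### 7.1 Preliminaries

**Proof of Lemma 1.** Write $y_t-g_t(x_t)=e_t-(g_t(x_t)-\mu(x_t))$. The noise $e_t$ is independent of $v^{t-1}$ and has mean zero given $(x_t,v^{t-1})$. Expanding the square gives (2).

Now take expectations in (2) and substitute $y_s=\mu(x_s)+e_s$. Given $x_1,\dots,x_t$, the weights are constants and the $e_s$ are independent with mean zero. The cross terms vanish, which gives (3). ■

**Proof of Lemma 2.** The support of the distribution of $\mu(x)$ has more than $K$ points. Choose $K+1$ of them, $z_0,\dots,z_K$, and choose $\delta>0$ so that the intervals $(z_j-2\delta,z_j+2\delta)$ are disjoint. Put

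$$q=\min_j\Pr\big(|\mu(x)-z_j|<\delta\big)>0.$$

Given the data base, $g_t$ takes at most $K$ values, so one of the intervals contains none of them. With probability at least $q$, $\mu(x_t)$ is within $\delta$ of the center of that interval, and then $|g_t(x_t)-\mu(x_t)|>\delta$. By (2), we may take $c_K=q\delta^2$. ■

**Proof of Lemma 3.** Fix $s<t$ and condition on $(x_s,y_s)$, with $x_s\in X_i$. With probability $p_i$, the new object also falls in $X_i$. In that case $w_s=1/m_{it}$, where $m_{it}\ge1$ has conditional mean $1+(n-1)p_i\le1+np_i$. Jensen's inequality for $u\mapsto u^{-2}$, followed by (1), gives

$$\mathbb E[w_s^2\mid x_s,y_s]\ \ge\ \frac{p_i}{(1+np_i)^2}=\frac1{1/p_i+2n+n^2p_i}\ \ge\ \frac{\rho}{k+2n+n^2/k}=\frac{\rho k}{(n+k)^2}.$$

Multiply by $e_s^2$, take expectations, and sum over the $n$ dates $s<t$. By (3), this is the first bound. The second follows because $n+k<(1+\kappa)T$, and the average of $n$ over the prediction phase is $(L+T-1)/2\ge T/2$. ■

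**Proof of Lemma 4.** Let $\|\cdot\|$ be the $L^2$ norm for the distribution of $x$. Given $C$, let $h$ equal $\mu_i=\mathbb E[y\mid x\in X_i]$ on $X_i$. Among functions constant on each category, $h$ is closest to $\mu$ in this norm.

Choose $C$ with $\|h-\mu\|^2<\eta/2$. For finite $X$, use singletons. For $X=[a,b]$, use sufficiently many intervals of equal probability. This works because continuous functions are dense in $L^2$, and the greatest length of these intervals tends to zero, as $x$ has a positive density. The chosen $C$ is feasible for all large $T$.

Let $M=\max_{i,j}\mathbb E[(y-\mu_i)^2\mid x\in X_j]<\infty$, and condition on the categories of the past objects. If $m_{it}\ge1$, then $\hat y_{it}$ averages $m_{it}$ independent draws with mean $\mu_i$, so the conditional mean of $(\hat y_{it}-\mu_i)^2$ is at most $M/m_{it}$. If $m_{it}=0$, it is at most $M$, by convexity of the square. Hence (2) and the triangle inequality give

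$$\sqrt{R(C,t)}\ \le\ \|h-\mu\|+\Big(\sum_i p_i\,\mathbb E\Big[\frac{M}{\max(m_{it},1)}\Big]\Big)^{1/2}.\tag{5}$$

Each $m_{it}\to\infty$ almost surely, so the last term tends to zero by bounded convergence. Thus $R(C,t)$ is bounded by some constant $A$, and is below $\eta/2$ after some date $t_0$. For any $L$, the dates up to $t_0$ form a fraction at most $t_0/T$ of the prediction phase. Therefore $R(C,T,L)\le\eta/2+At_0/T<\eta$ for large $T$. ■

### 7.2 Ex Ante Optimality

**Proof of Proposition 1.** **(a)** By Lemma 4,

$$r_T:=\varepsilon_T+\max_{L<T}\ \inf_{C\in\Psi}R(C,T,L)\longrightarrow0.$$

Every $C\in\Psi^*$ has $R(C,T,L)\le r_T$. Lemma 3 therefore gives

$$\frac{k^*_{\max}}T\le\frac{2(1+\kappa)^2}{\rho\sigma^2}\,r_T\longrightarrow0.$$

Under (R), for each $K<|X|$, Lemma 2 gives $k^*_{\min}>K$ as soon as $r_T<c_K$. Since $k^*_{\min}\le|X|$, the second limit follows. Neither bound depends on $L$.

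**(b)** By (a), choose $L'$ such that $k^*_{\max}<T/\lambda$ for all $T>L'$ and all $L<T$. If $L'<L<T\le\lambda L$, then $k^*_{\max}<T/\lambda\le L$. ■

### 7.3 Ex Post Optimality

**Proof of Proposition 2.** Fix $\eta>0$. Lemma 4, with $T=t$ and $L=t-1$, supplies a fixed $C$ with $R(C,t)<\eta c_K$ for large $t$. By (2) and Markov's inequality, $R(C,v^{t-1})<c_K$ with probability at least $1-\eta$. For large $t$, $C$ is feasible, and it has no empty category with probability at least $1-\eta$. When both events occur, $C$ is admissible and, by Lemma 2, strictly better than every categorization with at most $K$ categories. ■

### 7.4 Extensions and Regularity

**Proof of Proposition 3.** Enlarging $\Psi$ preserves $r_T\to0$. If $X$ is finite, $k<\kappa T$ holds automatically for large $T$, so let $X=[a,b]$. Take $z_0,z_1,\delta,q$ from the proof of Lemma 2 with $K=1$, and suppose $k\ge2T/(\rho q)$.

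Given the data base, the nonempty categories have total probability at most $q/2$, by (1). All other categories predict the overall average, which is at distance at least $2\delta$ from some $z_j$. With probability at least $q/2$, the new object falls in an empty category and has $|\mu(x_t)-z_j|<\delta$. Hence $R(C,T,L)\ge q\delta^2/2$, which exceeds $r_T$ for large $T$.

So eventually every member of $\Psi^*$ has $k<2T/(\rho q)$, and Section 7.2 applies with $\kappa=2/(\rho q)$. ■

**Proof of Remark 1.** Suppose $\operatorname{Var}(y\mid x)\le B^2$, and let $f(x)$ denote the marginal density. Chebyshev's inequality and $f(x,y)\le1$ give

$$\tfrac34\le\Pr\big(|y-\mu(x)|\le2B\mid x\big)\le 4B/f(x),$$

so $f(x)$ is bounded. Let $c>0$ be the minimum of $f(x,y)$ on $[a,b]\times[-1,1]$. Then

$$B^2f(x)\ge c\int_{-1}^1(y-\mu(x))^2\,dy\ge2c\,\mu(x)^2,$$

so $\mu$ is bounded. It follows that $\int y^2f(x,y)\,dy$ is bounded in $x$. The integrals $\int yf(x,y)\,dy$ and $\int f(x,y)\,dy$ therefore converge uniformly in $x$ and are continuous. So is their ratio $\mu$. The support of the distribution of $\mu(x)$ is then the nondegenerate interval $\mu([a,b])$. ■

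**Verification of Example 1.** For the categorization $\{[-1,0],(0,1]\}$ we have $h=\mu$. Each count $m_{it}$ has mean $n/2$ and variance $n/4$, so $\Pr(m_{it}<n/4)\le4/n$. By (5), the excess error at date $n+1$ is at most $8M/n$. Any feasible $C$ that does at least as well therefore has

$$(T-L)\,R(C,T,L)\le8M(1+\log T).$$

For fixed $L$, the second bound in (4) gives $k=O(\log T)$. Summing the first bound over $\max(k,L)\le n<T$, where $(n+k)^2\le4n^2$, gives

$$\frac{\rho\sigma^2k}{4}\,\log\frac{T}{\max(k,L)}\le8M(1+\log T).$$

The logarithm on the left is asymptotic to $\log T$, so $k$ is bounded. ■
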